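\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{On the sharp approximation and generalization rates of neural networks for recovering two coefficients in the Helmholtz equation}
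\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Z.~Zhou proposed uncompressed and butterfly-compressed networks for recovering two coefficients in the Helmholtz equation from far-field data at two frequencies. For $n$ directions, $N$ training samples and regularization parameter $\alpha$, that work gives an approximation error $O(n^{-1})$ and a generalization gap $O(\alpha^{-1}n^3N^{-1/2})$. In this work, we determine the sharp rates. Relative to the bound on the outputs, the gap is always $O(nN^{-1/2})$. When this bound is the one implied by the weights, the worst-case gap has order $\min\{1,\sqrt{\varrho/N}\}$, where $\varrho=n$ without compression and $\varrho=\min\{n,n_r^2r\}$ with $n_r\times n_r$ blocks of rank $r$. No learning rule has a smaller order of excess risk. On scattering data, and for entrywise bounded weights, the sharp rate depends on the frequency instead of the resolution. The error in approximating the adjoint of the linearized forward operator is $n^{-n+o(n)}$ for even $n$ and $n^{-2n+o(n)}$ for odd $n$, and both exponents are optimal among all methods using the same data. As a consequence, the regularized pseudo-inverse can be learned at the rate $N^{-1}\ln^2N$.
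\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\gamma$ and $\eta$ be real, bounded and supported in the unit disc $\cB\subset\R^2$. A plane wave of frequency $\omega$ and direction $\zeta$ generates a total field $u=e^{\ii\omega\zeta\cdot x}+u^s$, with $u^s$ radiating, that solves
\begin{equation}\label{eqn:prob}
\nabla\cdot(I+\gamma)\nabla u+\omega^2(1+\eta)u=0\quad\mbox{in }\R^2 .
\end{equation}
Write $\hat x(t)=(\cos t,\sin t)$, and fix two frequencies with $\kappa:=\omega_2/\omega_1\in\{2,3,\dots\}$. Let $\Lambda^i(t,t')$ be the far-field pattern at frequency $\omega_i$ for the observation direction $\hat x(t)$ and the incident direction $\hat x(t')$, with the constant phase $e^{\ii\pi/4}$ removed. The inverse problem is to find $f=(\gamma,\eta)$ from $\Lambda=(\Lambda^1,\Lambda^2)$. Linearization at $f=0$ gives $\Lambda=Ff$, where
\begin{equation}\label{eqn:F}
(Ff)^i(t,t')=c_i\int_{\cB}\big(\eta(y)-\cos(t-t')\gamma(y)\big)e^{\ii\omega_i(\hat x(t')-\hat x(t))\cdot y}\dd y,
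\qquad c_i=\frac{\omega_i^2}{\sqrt{8\pi\omega_i}} .
\end{equation}
We put $\bar c=(c_1^2+c_2^2)^{1/2}$ and regard all Hilbert spaces as real. The $L^2$ adjoint of $F$ is then
\begin{equation}\label{eqn:F*}
[F^*\Lambda](y)=\re\sum_{i=1}^2c_i\int_{[0,2\pi]^2}
\begin{bmatrix}-\cos(t-t')\\1\end{bmatrix}
e^{\ii\omega_i(\hat x(t)-\hat x(t'))\cdot y}\Lambda^i(t,t')\dd t\dd t',\qquad y\in\cB,
\end{equation}
and the regularized pseudo-inverse is $F_\alpha^\dag=(F^*F+\alpha I)^{-1}F^*$ with $\alpha>0$.

Building on \cite{LDZ,ZZL}, Zhou \cite{Zhou} designed two combined networks for $F_\alpha^\dag$. Each starts with a butterfly neural network (BFNN) for $F^*$, whose weight matrix is either dense or compressed into $n_r\times n_r$ blocks of rank $r$, and continues with a filter. For data sampled in $n$ directions, \cite[Theorems 3.1 and 3.2]{Zhou} bound the error of the BFNN by $O(n^{-1})$. For $N$ training samples and outputs bounded by $B_{out}$, \cite[Theorems 4.1 and 4.2]{Zhou} bound the gap between the true and the empirical risk. For both networks, the complexity term in these bounds is at least
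\begin{equation}\label{eqn:old}
768\,\alpha^{-1}B_{out}\,n^3N^{-1/2}.
\end{equation}
Later work has treated the two-coefficient problem by the inverse Born series \cite{CMZ}. Other architectures for inverse scattering have been studied through low-rank structure \cite{ZM}, neural tangent kernels \cite{LCLZ} and DeepONet approximation theory \cite{WLL}. To our knowledge, the bounds of \cite{Zhou} are still the best available for these networks, and no lower bounds are known.

We prove the following results, in which $\asymp$ denotes equality up to absolute constants.
\begin{enumerate}
\item[(i)] \emph{Generalization} (Theorems \ref{thm:gen} and \ref{thm:gen_low}). For the hypothesis spaces and the loss of \cite{Zhou}, the term \eqref{eqn:old} can be replaced by
\[
8B_{out}\min\Big\{1,\sqrt{d_*/N}\Big\},\qquad d_*=\min\big\{n^2,\ \varrho\,(B_*/B_{out})^2\big\}.
\]
Here $B_*\ge B_{out}$ is the output bound implied by the bounds on the weights, $\varrho=n$ for the uncompressed networks, and $\varrho=\min\{n,n_r^2r\}$ for the compressed ones. This is sharp in all parameters for the uncompressed networks, and sharp at $B_{out}=B_*$ for the compressed networks. The factor $\alpha^{-2}n^6$ in the sample size required by \eqref{eqn:old} thus becomes at most $n^2$, and exactly $\varrho$ when $B_{out}=B_*$.

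\item[(ii)] \emph{Generalization on scattering data} (Theorems \ref{thm:scat} and \ref{thm:born}). If the inputs are linearized or exact far-field patterns, the resolution enters at most through a logarithm. For linearized data and entrywise bounded weights, the worst-case relative gap is $\asymp\min\{1,\omega_2N^{-1/2}\}$ whenever $\omega_2\ge5$, $n\ge44\omega_2$ and $e^{-\omega_2}\le\alpha\le\omega_2$.

\item[(iii)] \emph{Approximation} (Theorems \ref{thm:app}--\ref{thm:full}). For $\omega_2\ge1$ and $n\ge C\omega_2$, the uncompressed BFNN has error $O((C\omega_2/n)^{\nu n})$, where $\nu=1$ for even $n$ and $\nu=2$ for odd $n$. Apart from the value of $C$, no function of the sampled data does better. The uncompressed hypothesis space also approximates $F_\alpha^\dag$ superexponentially.
\end{enumerate}
Balancing $n^{-1}$ against \eqref{eqn:old} gives the rate $N^{-1/8}$. Our estimates give $N^{-1/2}$ for the excess error over Tikhonov regularization, and $N^{-1}\ln^2N$ for learning $F_\alpha^\dag$ itself (Corollary \ref{cor:total}).

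The analysis in \cite{Zhou} relies on the vector contraction inequality \cite{Maurer}. This costs a power of the output dimension, a loss that cannot be avoided for general convex Lipschitz losses \cite{SK}. We use instead that the Euclidean norm is a Gaussian average of scalar absolute values. Gaussian embeddings were used in a related way for regression coresets in \cite{WY}. We combine this identity with offset Rademacher averages \cite{LRS} and the scalar contraction lemma of \cite{MZ}, which leads to an effective dimension of the kind known for kernel classes \cite{BBM}. The lower bounds rest on explicit weights for which the BFNN has many large singular values. For the approximation, we use the classical aliasing analysis of the trapezoidal rule \cite{TW}. Reciprocity makes part of the data redundant when $n$ is even \cite{LS}; we show that for odd $n$ it cancels the leading aliasing terms.

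The paper is arranged as follows. Section \ref{sec:prop} establishes the properties of the scattering data that we need. Section \ref{sec:app} contains the approximation analysis and Section \ref{sec:gen} the generalization analysis. Section \ref{sec:conc} describes what remains open, and auxiliary estimates are proved in Appendix \ref{app}. Throughout, $C$ denotes an absolute constant that may change from line to line. We write $|\cdot|_\infty$ for the largest modulus of an entry, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm of a linear map, and $\|\cdot\|$ for Euclidean and operator norms. We also set $\|f\|_{L^1}=\|\gamma\|_{L^1}+\|\eta\|_{L^1}$.

\section{Properties of the scattering data}\label{sec:prop}

In this section, we isolate two properties shared by linearized and exact data, and draw their consequences for sampling.

\begin{definition}[Admissible data]
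A pair $\Lambda=(\Lambda^1,\Lambda^2)$ of entire functions on $\C^2$, $2\pi$-periodic in each variable, is \emph{$B_\Lambda$-admissible} if, for $i=1,2$ and all real $t,t',\tau,\tau'$,
\begin{align}
\Lambda^i(t,t')&=\Lambda^i(t'+\pi,t+\pi),\label{eqn:recip}\\
|\Lambda^i(t+\ii\tau,t'+\ii\tau')|&\le c_iB_\Lambda\exp\big(|\tau|+|\tau'|+\omega_i\sinh|\tau|+\omega_i\sinh|\tau'|\big).\label{eqn:growth}
\end{align}
\end{definition}

\begin{prop}\label{prop:adm}
\textup{(i)} The linearized data $Ff$ are $\|f\|_{L^1}$-admissible.

\textup{(ii)} Let $\gamma$ be scalar or symmetric matrix-valued. Suppose that \eqref{eqn:prob} is well posed at both frequencies, so that the map $\mathcal T_i$ from incident fields to total fields is bounded in $H^1(\cB)$. Then the exact far-field patterns are $B_\Lambda$-admissible, with $B_\Lambda$ depending only on $\omega_i$, $\|\mathcal T_i\|$, $\|\gamma\|_{L^\infty}$ and $\|\eta\|_{L^\infty}$.
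\end{prop}
\begin{proof}
We have $\|\operatorname{Im}\hat x(t+\ii\tau)\|=\sinh|\tau|$, $\|\hat x(t+\ii\tau)\|\le e^{|\tau|}$ and $\hat x(t+\pi)=-\hat x(t)$. Since $\cos(t-t')=\hat x(t)\cdot\hat x(t')$, part (i) follows from \eqref{eqn:F}.

For (ii), let $v_t(y)=e^{\ii\omega_i\hat x(t)\cdot y}$. The Lippmann--Schwinger equation gives
\[
\Lambda^i(t,t')=c_i\int_{\cB}\Big(\eta\,(\mathcal T_iv_{t'})\,v_{t+\pi}-\omega_i^{-2}\gamma\nabla(\mathcal T_iv_{t'})\cdot\nabla v_{t+\pi}\Big)\dd y .
\]
The map $t\mapsto v_t\in H^1(\cB)$ is entire, its values solve the free Helmholtz equation, and $\|v_{t+\ii\tau}\|_{H^1}\le\sqrt\pi(1+\omega_i)e^{|\tau|+\omega_i\sinh|\tau|}$. This proves \eqref{eqn:growth}. Identity \eqref{eqn:recip} is the reciprocity relation for media with symmetric coefficients \cite{CC}.
\end{proof}

If $g$ is entire and periodic with $|g(t+\ii\tau,t'+\ii\tau')|\le G(|\tau|,|\tau'|)$, then shifting the contours shows that its normalized Fourier coefficients satisfy
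\begin{equation}\label{eqn:shift}
|\hat g(p,q)|\le G(\tau,\tau')e^{-|p|\tau-|q|\tau'}\qquad\mbox{for all }\tau,\tau'\ge0 .
\end{equation}
Let $t_a=2\pi a/n$. We also write $\Lambda$ for the array of samples $(\Lambda^i(t_a,t_b))_{i,a,b}\in(\C^{n\times n})^2\simeq\R^{4n^2}$. Let $F_n^*\Lambda$ be obtained from \eqref{eqn:F*} by replacing the integral with $4\pi^2n^{-2}$ times the sum over the points $(t_a,t_b)$. Set
\[
\varepsilon_n=e^2\Big(\frac{e\omega_2}{n}\Big)^{n-2},\qquad
\nu=\begin{cases}1,&n\mbox{ even},\\2,&n\mbox{ odd}.\end{cases}
\]

\begin{prop}\label{prop:trap}
Let $\Lambda$ be $B_\Lambda$-admissible and $n\ge\max\{8,2e\omega_2\}$. Then
\[
\big|[F_n^*\Lambda](y)-[F^*\Lambda](y)\big|_\infty\le36\pi^2\bar c^2B_\Lambda\,\varepsilon_n^{\nu}\qquad\mbox{for all }\|y\|\le1 .
\]
\end{prop}
\begin{proof}
Fix $i$ and $y$, and let $g(t,t')$ be either component of the integrand in \eqref{eqn:F*}. The quadrature error for $g$ is $4\pi^2\sum_{(a,b)\ne(0,0)}\hat g(an,bn)$, and \eqref{eqn:shift} holds with
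\[
G(\tau,\tau')=c_iB_\Lambda\exp\big(2\tau+2\tau'+2\omega_2\sinh\tau+2\omega_2\sinh\tau'\big).
\]
If $a=0$, we take $\tau=0$. If $a\neq0$, we take $e^\tau=n/\omega_2$, and the first variable contributes at most
\[
e^n(\omega_2/n)^{|a|n-2}\le e^2(e\omega_2/n)^{|a|n-2}\le\varepsilon_n^{|a|}.
\]
The same choice in the second variable gives $|\hat g(an,bn)|\le c_iB_\Lambda\varepsilon_n^{|a|+|b|}$. Note that $\varepsilon_n\le e^2/64<1/8$, and that exactly $4k$ pairs satisfy $|a|+|b|=k\ge1$. Hence the sum is at most $c_iB_\Lambda\sum_{k\ge1}4k\varepsilon_n^k\le9c_iB_\Lambda\varepsilon_n$ in modulus.

The function $g$ inherits the symmetry \eqref{eqn:recip}, so $\hat g(p,q)=(-1)^{p+q}\hat g(q,p)$. If $n$ and $a+b$ are odd, the terms $(a,b)$ and $(b,a)$ therefore cancel. For odd $n$ only even $k$ remain, and $\sum_{k=2,4,\dots}4k\varepsilon_n^k=8\varepsilon_n^2(1-\varepsilon_n^2)^{-2}\le9\varepsilon_n^2$. Multiplying by $4\pi^2c_i$ and summing over $i$ proves the claim.
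\end{proof}

The next result is a quantitative form of the well-known fact that scattered fields have a limited number of degrees of freedom \cite{BF}.

\begin{prop}\label{prop:dim}
For all integers $n,L\ge1$, there is a subspace of $\R^{4n^2}$ of dimension at most $4(2L+1)^2$ whose distance from the samples of any $B_\Lambda$-admissible pair is at most $40\bar cB_\Lambda ne^{3\omega_2-L}$.
\end{prop}
\begin{proof}
Taking $\tau=\tau'=1$ in \eqref{eqn:shift} gives $|\hat\Lambda^i(p,q)|\le c_iB_\Lambda e^{2+3\omega_2-|p|-|q|}$. The sum of these bounds over $\max\{|p|,|q|\}>L$ is at most
\[
c_iB_\Lambda e^{2+3\omega_2}\cdot2\cdot\frac{e+1}{e-1}\cdot\frac{2e^{-L}}{e-1}\le40c_iB_\Lambda e^{3\omega_2-L}.
\]
We may thus take the samples of all pairs of trigonometric polynomials of degree at most $L$ in each variable.
\end{proof}

\section{Approximation by the combined neural networks}\label{sec:app}

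We use the discretization of \cite[Section 4]{Zhou}, that is, $n_\theta=n_c=n$ and $n_\rho=\kappa n$ in the notation of that paper.

\subsection{Butterfly neural networks for $F^*$}\label{sec:BFNN}

For $X\in\C^{n\times n}$, let $(R_mX)[a,b]=X[a+m,b+m]$, with indices taken modulo $n$. The weights of the BFNN are $D\in\C^{n\times n}$ and $K=(k_1,\dots,k_{\kappa n})\in\C^{n\times\kappa n}$. The two frequencies use the columns $k^1_j=k_j$ and $k^2_j=k_{\kappa j}$, $1\le j\le n$. The output $\phi_{K,D}(\Lambda)=(\phi_1,\phi_2)\in(\R^{n\times n})^2$ is
\begin{equation}\label{eqn:phi}
\begin{aligned}
\phi_1[m,j]&=-\frac{2\pi^2}{n^2}\re\sum_{i=1}^2c_i\,(k_j^i)^*\big(D^*(R_m\Lambda^i)D+D(R_m\Lambda^i)D^*\big)k_j^i,\\
\phi_2[m,j]&=\frac{4\pi^2}{n^2}\re\sum_{i=1}^2c_i\,(k_j^i)^*(R_m\Lambda^i)k_j^i .
\end{aligned}
\end{equation}
This is the network of \cite[Section 4.1]{Zhou} written entrywise, with the real part taken as in \cite[Section 5.1]{Zhou}.

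In the \emph{compressed} network, $q=n/n_r$ is an integer and $K=UMV$. Here $U=\diag(U_a)$ and $V=\diag(V_b)$ have $n_r$ diagonal blocks $U_a\in\C^{q\times n_rr}$ and $V_b\in\C^{n_rr\times\kappa q}$. The columns of $U_a$ are split into $n_r$ groups $U_{ab}\in\C^{q\times r}$, and the rows of $V_b$ into $n_r$ groups $V_{ab}\in\C^{r\times\kappa q}$. The matrix $M$, of order $n_r^2r$, is a block permutation with blocks $M_{ab}\in\C^{r\times r}$, placed so that block $(a,b)$ of $K$ is $U_{ab}M_{ab}V_{ab}$.

Let $D_0=\diag(e^{-\ii t_a})$. If $k_j^i[a]=e^{-\ii\omega_i\rho\cos t_a}$ for $i=1,2$, then shifting the summation indices in \eqref{eqn:phi} gives
\begin{equation}\label{eqn:phi_trap}
\phi_{K,D_0}(\Lambda)[m,j]=[F_n^*\Lambda]\big(\rho\,\hat x(t_m)\big).
\end{equation}
The weights chosen in \cite{Zhou} are $K_0[a,j]=e^{-\ii\omega_1(j/n)\cos t_a}$, for which \eqref{eqn:phi_trap} holds with $\rho=j/n$. By \cite[Lemma 3.1]{Zhou}, there is a compressed matrix $K_r$ with
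\[
|K_0-K_r|_\infty\le\delta_r:=\frac{(\pi\omega_2/2)^r}{r!\,n_r^{2r}} .
\]
Let $\Phi(\Lambda)$ be the array of values of $F^*\Lambda$ on the polar grid $\{(j/n)\hat x(t_m)\}_{m,j=1}^n$.

\begin{theorem}\label{thm:app}
Let $\Lambda$ be $B_\Lambda$-admissible and $n\ge\max\{8,2e\omega_2\}$. Then
\begin{align*}
|\Phi(\Lambda)-\phi_{K_0,D_0}(\Lambda)|_\infty&\le36\pi^2\bar c^2B_\Lambda\,\varepsilon_n^\nu,\\
|\Phi(\Lambda)-\phi_{K_r,D_0}(\Lambda)|_\infty&\le4\pi^2\bar c^2B_\Lambda\big(9\varepsilon_n^\nu+2\delta_r+\delta_r^2\big).
\end{align*}
\end{theorem}
\begin{proof}
The first bound follows from \eqref{eqn:phi_trap} and Proposition \ref{prop:trap}. Replacing $K_0$ by $K_r$ changes each of the $n^2$ products $\overline{k_j^i[a]}k_j^i[b]$ in \eqref{eqn:phi} by at most $2\delta_r+\delta_r^2$. Since $|\Lambda^i|_\infty\le c_iB_\Lambda$, the second bound follows.
\end{proof}

For $\omega_2\ge1$, we have $\varepsilon_n^\nu\le(C\omega_2/n)^{\nu n}$. The next theorem shows that this rate, including its dependence on the parity of $n$, cannot be improved by any other method.

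\begin{theorem}\label{thm:app_low}
There is an absolute constant $C$ with the following property. Let $\omega_2\ge1$ and $n\ge C\omega_2$, and let $\Psi:(\C^{n\times n})^2\to(\R^{n\times n})^2$ be any map. Then there is a real $f\in C_c^\infty(\cB)^2$ with $\|f\|_{L^1}=1$ such that $\Lambda=Ff$ satisfies
\[
|\Phi(\Lambda)-\Psi(\Lambda)|_\infty\ge\bar c^2\Big(\frac{\omega_2}{Cn}\Big)^{\nu n}.
\]
\end{theorem}
\begin{proof}
We construct coefficients whose samples vanish at both frequencies. Let $d=\nu n+2$.

\medskip\noindent\textbf{(i)} Put $\xi=\hat x(t')-\hat x(t)$ and $s=t-t'$. Then $\|\xi\|^2=2-2\cos s$, so the Chebyshev polynomials satisfy $T_j(1-\|\xi\|^2/2)=\cos js$. Define a polynomial on $\R^2$ by
\[
P(\xi)=\begin{cases}
1-T_n\big(1-\tfrac12\|\xi\|^2\big),&n\mbox{ odd},\\[1mm]
\displaystyle\|\xi\|^2\Big(\sum_{j=0}^n(-1)^j\binom njT_{\min\{j,n-j\}}\big(1-\tfrac12\|\xi\|^2\big)-\re(\xi_1+\ii\xi_2)^n\Big),&n\mbox{ even}.
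\end{cases}
\]
It vanishes whenever $(t,t')=(t_a,t_b)$. This is clear for odd $n$. For even $n$, it holds because $(\xi_1+\ii\xi_2)^n=(1-e^{\ii s})^n$ and $\cos js=\cos(n-j)s$ at these points.

The mean of $P(\xi)$ over $(t,t')\in[0,2\pi]^2$ is $1$ for odd $n$. For even $n$, the term containing $(\xi_1+\ii\xi_2)^n$ has mean zero by rotation. The sum equals $2-2n\cos s$ plus higher harmonics, so the mean is $2n+4$.

In both cases $P=\|\xi\|^2P_0$, where $P_0$ is a real even polynomial, and $\deg P\le d$. By the Chebyshev recurrence, the absolute values of the coefficients of $T_j(1-\|\xi\|^2/2)$ sum to at most $5^j$. The corresponding sums for $P$ and $P_0$ are thus at most $C^n$, and so is $\max_{\|\xi\|\le2}|P|$.

\medskip\noindent\textbf{(ii)} For a function $v$ on $\R^2$, write $\hat v(z)=\int v(y)e^{\ii z\cdot y}\dd y$. Let $w$ be the function in Lemma \ref{lem:moll}, and let $y_0=(1/n,0)$, a point of the polar grid. Define the real functions
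\[
v_0=P_0(\ii\nabla/\omega_2)w(\cdot-y_0),\quad v=P(\ii\nabla/\omega_2)w(\cdot-y_0),\quad
\gamma=\frac{2v_0}{1-\kappa^2},\quad\eta=\gamma-\frac{\kappa^2v}{1-\kappa^2}.
\]
They belong to $C_c^\infty(\cB)$. Since $\kappa\ge2$, Lemma \ref{lem:moll} gives $\|f\|_{L^1}\le C^n(n/\omega_2)^d$ for $f=(\gamma,\eta)$. Using $\hat v(z)=\omega_2^{-2}\|z\|^2\hat v_0(z)$, we obtain at $z=\omega_i\xi$ that
\[
(Ff)^i(t,t')=c_i\Big(\hat\eta(z)-\hat\gamma(z)+\frac{\|z\|^2}{2\omega_i^2}\hat\gamma(z)\Big)
=c_i\,\frac{\omega_2^2/\omega_i^2-\kappa^2}{1-\kappa^2}\,\hat v(z).
\]
Hence $(Ff)^1=0$ and $(Ff)^2=c_2P(\xi)\hat w(\omega_2\xi)e^{\ii\omega_2\xi\cdot y_0}$. In particular, all samples of $Ff$ vanish.

\medskip\noindent\textbf{(iii)} The second component of $[F^*Ff](y_0)$ is
\[
c_2^2\re\int_{[0,2\pi]^2}P(\xi)\hat w(\omega_2\xi)\dd t\dd t'\ge4\pi^2c_2^2\big(1-C^n(\omega_2/d)^{2d}\big)\ge2\pi^2c_2^2\ge\bar c^2,
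\]
provided that $n/\omega_2$ exceeds a suitable absolute constant. The map $\Psi$ gives the same output for $f/\|f\|_{L^1}$ and $-f/\|f\|_{L^1}$. For one of them its error is therefore at least $\bar c^2C^{-n}(\omega_2/n)^{\nu n+2}$. Since $(\omega_2/n)^2\ge4^{-n}$, the theorem follows.
\end{proof}

\subsection{Combined neural networks for $F_\alpha^\dag$}

Divide $[-1,1]^2$ into $n\times n$ equal cells. Let $\Pi f\in(\R^{n\times n})^2$ be the array of cell averages of $f\in L^2(\cB)^2$, extended by zero. Then $\frac2n\|\Pi f\|_F$ is the $L^2$ norm of the piecewise constant projection of $f$, and so $\|\Pi\|\le n/2$. We pass from the output of the BFNN to a function on $\cB$ by hyperinterpolation \cite{Sloan}. Put $\tilde\varepsilon_n=(4e\omega_2/n)^{n/2}$.

\begin{lemma}\label{lem:hyper}
Let $n\ge\max\{8,4e\omega_2\}$. There are a matrix $K_1$ with $|K_1|_\infty\le1$ and a linear map $\cI:(\R^{n\times n})^2\to L^2(\cB)^2$ with $\|\cI\|\le2\sqrt\pi/n$ such that every $B_\Lambda$-admissible $\Lambda$ satisfies
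\[
\|\cI\phi_{K_1,D_0}(\Lambda)-F^*\Lambda\|_{L^2}\le250\,\bar c^2B_\Lambda\tilde\varepsilon_n .
\]
\end{lemma}
\begin{proof}
Let $J=\lceil n/2\rceil$ and $\vartheta_l=(2l-1)\pi/(2J)$, $1\le l\le J$. Fej\'er's first rule on $[0,1]$ has the nodes and weights
\[
\rho_l^2=\frac{1+\cos\vartheta_l}2,\qquad w_l=\frac1J\Big(1-2\sum_{k=1}^{\lfloor J/2\rfloor}\frac{\cos2k\vartheta_l}{4k^2-1}\Big),
\]
and is exact up to degree $J-1$ \cite{DR}. Since $2\sum_{k\ge1}(4k^2-1)^{-1}=1$, we have $0<w_l<2/J$. Consider the rule on $\cB$ with nodes $\rho_l\hat x(t_m)$ and weights $\pi w_l/n\le4\pi/n^2$. It is exact up to degree $n-1$. Indeed, for $(y_1+\ii y_2)^a(y_1-\ii y_2)^b$ with $a+b\le n-1$, both the sum and the integral vanish unless $a=b$, and then $a\le J-1$.

For $j=\lfloor n/2\rfloor+l$ we have $j\le n<\kappa j$, so the columns $k_j^1,k_j^2$ with $1\le l\le J$ are all distinct. Define $K_1$ by $k_j^i[a]=e^{-\ii\omega_i\rho_l\cos t_a}$ for these $j$, with all other columns zero. By \eqref{eqn:phi_trap}, the last $J$ columns of the output are the values of $F_n^*\Lambda$ at the nodes.

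Let $\cI$ fit each component of these values by a polynomial of degree at most $J-1$, in the weighted least squares sense. Since $2J-2\le n-1$, the discrete norm and the $L^2$ norm agree on such polynomials. Hence $\|\cI v\|_{L^2}$ is at most the discrete norm of $v$. This norm is bounded both by $2\sqrt\pi\|v\|_F/n$ and by $\sqrt{2\pi}$ times the largest modulus of a nodal value.

Expanding the exponential in \eqref{eqn:F*} gives a pair $p$ of polynomials of degree at most $J-1$ with
\[
|F^*\Lambda-p|_\infty\le4\pi^2\bar c^2B_\Lambda\frac{(2\omega_2)^J}{J!}\le4\pi^2\bar c^2B_\Lambda\tilde\varepsilon_n\quad\mbox{on }\cB .
\]
The map $\cI$ reproduces $p$. By Proposition \ref{prop:trap}, the error is therefore at most $\sqrt{2\pi}\,\pi^2\bar c^2B_\Lambda(36\varepsilon_n+8\tilde\varepsilon_n)$. The claim follows from $\varepsilon_n\le e^22^{-n}\tilde\varepsilon_n\le\tilde\varepsilon_n/32$.
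\end{proof}

\begin{theorem}\label{thm:full}
Let $n\ge\max\{8,4e\omega_2\}$. There is a network $h_\alpha=W\phi_{K_1,D_0}$, with $W$ linear and $\|W\|\le\sqrt\pi/\alpha$, such that every $B_\Lambda$-admissible $\Lambda$ satisfies
\[
\tfrac2n\|h_\alpha(\Lambda)-\Pi F_\alpha^\dag\Lambda\|_F\le250\,\alpha^{-1}\bar c^2B_\Lambda\Big(\frac{4e\omega_2}{n}\Big)^{n/2}.
\]
\end{theorem}
\begin{proof}
Take $W=\Pi(F^*F+\alpha I)^{-1}\cI$. Both bounds follow from Lemma \ref{lem:hyper}, $\|\Pi\|\le n/2$ and $\|(F^*F+\alpha I)^{-1}\|\le\alpha^{-1}$.
\end{proof}

\begin{remark}
The convolutional network in \cite[Theorem 3.3]{Zhou} is compared with a deconvolution computed by the Fourier transform on the whole plane. That formula leaves out the restriction to $\cB$ contained in $F^*F$, and we do not use it. Our filter $W$ is not a Cartesian convolution, but it satisfies the norm constraint that defines the hypothesis space in \cite[Section 4.1]{Zhou}.
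\end{remark}

\section{Generalization of the combined neural networks}\label{sec:gen}

\subsection{Hypothesis spaces, data and loss}

A combined network in \cite{Zhou} has the form $\psi\circ\psi_0\circ\phi_{K,D}$. The change of coordinates $\psi_0$ and the filter $\psi$ are constrained only by $\|\psi_0\|\le2$ and $\|\psi\|\le2/\alpha$. As in the construction of that paper, we take them to be linear. With $W=\psi\psi_0$, the hypothesis spaces are
\begin{align*}
\cH^0&=\{W\phi_{K,D}:\ \|W\|\le4/\alpha,\ \|D\|\le B_D,\ \|K\|\le B_K\},\\
\cH^1&=\{W\phi_{UMV,D}:\ \|W\|\le4/\alpha,\ \|D\|\le B_D,\ \|U\|\le B_U,\ \|M\|\le B_M,\ \|V\|\le B_V\}.
\end{align*}
We write $\cH$ for either space. For $\cH^0$ let $\varrho=n$. For $\cH^1$ let $\varrho=\min\{n,n_r^2r\}$ and $B_K=B_UB_MB_V$. In both cases $\operatorname{rank}K\le\varrho$ and $\|K\|\le B_K$. Set
\[
A_0=16\pi^2\bar c\,\alpha^{-1}(1+B_D^4)^{1/2}.
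\]

\begin{lemma}\label{lem:norms}
Every $h\in\cH$ satisfies $\|h\|\le A_0B_K^2n^{-3/2}$ and $\|h\|_{HS}\le\sqrt\varrho\,A_0B_K^2n^{-3/2}$. If $|K|_\infty\le1$, then also $\|h\|_{HS}\le A_0$.
\end{lemma}
\begin{proof}
For each $m$, the vector $\big((k_j^i)^*(R_mX)k_j^i\big)_j$ is part of the diagonal of $K^*(R_mX)K$, so its norm is at most $B_K^2\|X\|_F$. Hence $\|\phi_2(\Lambda)\|_F\le4\pi^2\bar cB_K^2n^{-3/2}\|\Lambda\|_F$. The same bound multiplied by $B_D^2$ holds for $\phi_1$. This proves the first claim.

The functional $X\mapsto\re k^*(R_mX)k$ has norm $\|k\|^2$. Summing the squared norms of the entries of \eqref{eqn:phi} gives
\[
\|\phi_{K,D}\|_{HS}^2\le(4\pi^2)^2(1+B_D^4)\,n^{-3}\sum_{i=1}^2c_i^2\sum_{j=1}^n\|k_j^i\|^4 .
\]
The inner sum is at most $\|K\|^2\|K\|_F^2\le\varrho B_K^4$, and it is at most $n^3$ if $|K|_\infty\le1$. Finally, $\|h\|_{HS}\le\|W\|\,\|\phi_{K,D}\|_{HS}$.
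\end{proof}

Let $\cX\subset\{\|\Lambda\|_F\le B_{in}\}$ be the set of possible inputs. The training pairs $(\Lambda_s,Y_s)$, $1\le s\le N$, are drawn independently from a law $\mu$ on $\cX\times\{\|Y\|_F\le B_{tgt}\}$. The true and empirical risks are
\[
\cL(h)=\E_\mu\|h(\Lambda)-Y\|_F,\qquad\hat\cL(h)=\frac1N\sum_{s=1}^N\|h(\Lambda_s)-Y_s\|_F,
\]
and the expected generalization gap of a class $\cG$ is
\[
\Delta_N(\cG,\mu)=\E\sup_{h\in\cG}\big(\cL(h)-\hat\cL(h)\big).
\]
In \cite{Zhou}, the outputs are assumed to be bounded by $B_{out}$. Accordingly, we consider
\[
\cH(\cX)=\{h\in\cH:\ \|h(\Lambda)\|_F\le B_{out}\mbox{ for all }\Lambda\in\cX\}.
\]
By Lemma \ref{lem:norms}, $\cH(\cX)=\cH$ as soon as $B_{out}$ is at least
\[
B_*:=A_0B_K^2n^{-3/2}B_{in}.
\]
In the distribution-free results we may therefore assume that $0<B_{out}\le B_*$.

\subsection{Generalization error of $\cH^0$ and $\cH^1$}

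The next lemma replaces the vector contraction inequality. Its right-hand side involves neither the output dimension nor the targets. Below, $\sigma_1,\dots,\sigma_N$ are independent Rademacher signs.

\begin{lemma}\label{lem:key}
Let $x_s\in\R^d$ and $y_s\in\R^k$ for $1\le s\le N$, and let $S=\sum_sx_sx_s^T$. For every $\lambda\ge0$ and every symmetric positive definite $Q\in\R^{d\times d}$,
\[
\E_\sigma\sup_{h\in\R^{k\times d}}\Big[\sum_{s=1}^N\big(\sigma_s\|hx_s-y_s\|-\lambda\|hx_s-y_s\|^2\big)-\tr(hQh^T)\Big]\le\frac\pi8\tr\big(S(\lambda S+Q)^{-1}\big).
\]
\end{lemma}
\begin{proof}
Let $g$ be a standard Gaussian vector in $\R^k$. Then $\|v\|=\sqrt{\pi/2}\,\E_g|\langle g,v\rangle|$, $\|v\|^2=\E_g\langle g,v\rangle^2$ and $\tr(hQh^T)=\E_g\langle h^Tg,Qh^Tg\rangle$. For $w\in\R^d$, put
\[
r_{s,g}(w)=\langle w,x_s\rangle-\langle g,y_s\rangle,\qquad q_g(w)=\lambda\sum_sr_{s,g}(w)^2+\langle w,Qw\rangle .
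\]
The expression in brackets equals
\[
\E_g\Big[\sqrt{\tfrac\pi2}\sum_s\sigma_s|r_{s,g}(h^Tg)|-q_g(h^Tg)\Big]
\le\E_g\sup_{w\in\R^d}\Big[\sqrt{\tfrac\pi2}\sum_s\sigma_s|r_{s,g}(w)|-q_g(w)\Big],
\]
and the right-hand side does not depend on $h$. Fix $g$ and let $z=\sum_s\sigma_sx_s$. By Lemma \ref{lem:contr}, the $\sigma$-expectation of the last supremum is at most $\E_\sigma\sup_w[\sqrt{\pi/2}\langle z,w\rangle-q_g(w)]$.

Let $w_0$ be the minimizer of the nonnegative quadratic function $q_g$. It does not depend on $\sigma$, and $q_g(w)\ge\langle w-w_0,(\lambda S+Q)(w-w_0)\rangle$. Therefore
\[
\sup_w\Big[\sqrt{\tfrac\pi2}\langle z,w\rangle-q_g(w)\Big]\le\sqrt{\tfrac\pi2}\langle z,w_0\rangle+\frac\pi8\langle z,(\lambda S+Q)^{-1}z\rangle .
\]
The claim follows from $\E z=0$ and $\E zz^T=S$.
\end{proof}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the second moment matrix $\Sigma=\E_\mu\Lambda\Lambda^T$, where $\Lambda$ is viewed as a vector in $\R^{4n^2}$. We define the effective dimension at scale $\tau>0$ by
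\[
d_\mu(\tau)=\sum_k\min\{1,\lambda_k/\tau^2\}.
\]

\begin{prop}\label{prop:eff}
Let $\cG$ be a nonempty class of linear maps with $\|h\|_{HS}\le B_{HS}$ and $\|h(\Lambda)\|_F\le B_{out}$ on $\cX$, and let $B=B_{out}+B_{tgt}$. Then
\begin{align}
\Delta_N(\cG,\mu)&\le2B_{out}\min\Big\{1,\sqrt{\pi\,d_\mu(B_{out}/B_{HS})/N}\Big\},\label{eqn:slow}\\
\E\sup_{h\in\cG}\big(\cL(h)-2\hat\cL(h)\big)&\le\frac BN\Big(1+4\,d_\mu\big(B/(B_{HS}\sqrt N)\big)\Big).\label{eqn:fast}
\end{align}
\end{prop}
\begin{proof}
Write $\ell_s=\|h(\Lambda_s)-Y_s\|_F\in[0,B]$ and $S=\sum_s\Lambda_s\Lambda_s^T$. Since $\cL(h)-\hat\cL(h)\le2B_{out}+\cL(0)-\hat\cL(0)$, we have $\Delta_N\le2B_{out}$.

For $t>0$, let $Q=t(B_{out}^{-2}\Sigma+B_{HS}^{-2}I)$. Then $\tr(hQh^T)\le2t$ on $\cG$, and
\[
\E\tr(SQ^{-1})=N\tr(\Sigma Q^{-1})\le Nt^{-1}B_{out}^2\,d_\mu(B_{out}/B_{HS}).
\]
Symmetrization and Lemma \ref{lem:key} with $\lambda=0$ give
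\[
\Delta_N(\cG,\mu)\le\frac2N\E\sup_{h\in\cG}\sum_s\sigma_s\ell_s\le\frac2N\Big(2t+\frac{\pi NB_{out}^2}{8t}\,d_\mu(B_{out}/B_{HS})\Big).
\]
Optimizing in $t$ proves \eqref{eqn:slow}.

For \eqref{eqn:fast}, let $\ell_s'$ be the losses on an independent copy of the sample. Since $\ell_s'-2\ell_s=\frac32(\ell_s'-\ell_s)-\frac12(\ell_s'+\ell_s)$, symmetrization gives
\[
\E\sup_{h\in\cG}(\cL-2\hat\cL)\le\frac3N\E\sup_{h\in\cG}\sum_s\Big(\sigma_s\ell_s-\frac{\ell_s}3\Big)
\le\frac3N\E\sup_{h\in\cG}\sum_s\Big(\sigma_s\ell_s-\frac{\ell_s^2}{3B}\Big).
\]
Apply Lemma \ref{lem:key} with $\lambda=1/(3B)$ and $Q=\frac13BB_{HS}^{-2}I$, for which $\tr(hQh^T)\le B/3$. The last expression is then at most
\[
\frac BN\Big(1+\frac{9\pi}8\,\E\tr\big(S(S+B^2B_{HS}^{-2}I)^{-1}\big)\Big).
\]
The trace is concave in $S$. By Jensen's inequality we may replace $S$ by $N\Sigma$, which yields \eqref{eqn:fast}.
\end{proof}

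We can now prove the first main result.

\begin{theorem}[Generalization of uncompressed and compressed networks]\label{thm:gen}
Let $\cH\in\{\cH^0,\cH^1\}$, $0<B_{out}\le B_*$ and $d_*=\min\{n^2,\varrho(B_*/B_{out})^2\}$. Then, for all $\cX$ and $\mu$,
\[
\Delta_N(\cH(\cX),\mu)\le8B_{out}\min\Big\{1,\sqrt{d_*/N}\Big\}.
\]
Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$ all $h\in\cH(\cX)$ satisfy
\[
\cL(h)\le\hat\cL(h)+8B_{out}\min\Big\{1,\sqrt{d_*/N}\Big\}+(B_{out}+B_{tgt})\sqrt{\frac{\ln(1/\delta)}{2N}} .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:norms}, we may take $B_{HS}=\sqrt\varrho\,B_*/B_{in}$. The matrix $\Sigma$ has order $4n^2$ and trace at most $B_{in}^2$, so $d_\mu(B_{out}/B_{HS})\le\min\{4n^2,\varrho(B_*/B_{out})^2\}\le4d_*$. The first bound follows from \eqref{eqn:slow}, as $4\sqrt\pi<8$. Changing one training pair changes $\sup_h(\cL-\hat\cL)$ by at most $(B_{out}+B_{tgt})/N$. McDiarmid's inequality therefore gives the second bound.
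\end{proof}

\subsection{Lower bounds for $\cH^0$ and $\cH^1$}

For $G=(g_1,\dots,g_n)\in\C^{n\times n}$ and Hermitian $X$, let $T_GX=\big(g_j^*(R_mX)g_j\big)_{m,j}\in\R^{n\times n}$. We need contractions $G$ for which $T_G$ is bounded below on a large subspace. We write $\chi(z)=e^{2\pi\ii z}$. The first construction uses quadratic phases, as in the theory of mutually unbiased bases \cite{WF}.

\begin{lemma}\label{lem:chirp}
Let $p\le n/2$ be an odd prime. There are a matrix $G$ with $\|G\|\le1$ and a real space of Hermitian matrices, of dimension at least $np/3$, on which $\|T_GX\|_F^2=\frac n{4p}\|X\|_F^2$.
\end{lemma}
\begin{proof}
Let $u_a[t]=n^{-1/2}\chi(at/n)$ be the Fourier basis of $\C^n$. The nonzero columns of $G$ are
\[
g_{l,j}=(2p)^{-1/2}\sum_{a=0}^{p-1}\chi(ja^2/p)\,u_{lp+a},\qquad0\le l<\lfloor n/p\rfloor,\quad0\le j<p .
\]
In the Fourier basis, $GG^*$ is block diagonal. The $(a,b)$ entry of each nonzero block is $\frac12$ if $a^2\equiv b^2\pmod p$, and $0$ otherwise. All row sums are at most one, so $\|G\|\le1$.

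Consider $X=\sum_l\sum_{a\ne b}X^l_{ab}\,u_{lp+a}u_{lp+b}^*$, where each $X^l$ is a Hermitian $p\times p$ matrix with zero diagonal. These matrices form a real space of dimension $\lfloor n/p\rfloor p(p-1)\ge np/3$, and
\[
g_{l,j}^*(R_mX)g_{l,j}=\frac1{2p}\sum_{a\ne b}X_{ab}^l\,\chi\Big(\frac{m(a-b)}n-\frac{j(a^2-b^2)}p\Big).
\]
The map $(a,b)\mapsto(a-b\bmod n,\ a^2-b^2\bmod p)$ is injective on pairs with $a\ne b$. Indeed, the first entry determines the integer $a-b$, because $|a-b|<n/2$. This integer is invertible modulo $p$, so the second entry determines $a+b$ modulo $p$, and hence $a$ and $b$. By Parseval's identity on $\mathbb Z_n\times\mathbb Z_p$, the sum of squares over $m$ and $j$ equals $np(2p)^{-2}\|X^l\|_F^2$. Summing over $l$ finishes the proof.
\end{proof}

The second construction respects the butterfly structure.

\begin{lemma}\label{lem:window}
Let $\varrho=\min\{n,n_r^2r\}$. There is a compressed matrix $K=UMV$ with $\|U\|,\|M\|,\|V\|\le1$ such that $G=(k_\kappa,k_{2\kappa},\dots,k_{n\kappa})$ satisfies $\|T_GX\|_F^2\ge\frac n{16}\|X\|_F^2$ on a real space of Hermitian matrices of dimension at least $\varrho/16$.
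\end{lemma}
\begin{proof}
Let $I_0,\dots,I_{n_r-1}$ be the row blocks, each of length $q$, and let $s=\min\{q,n_rr\}$, so that $\varrho=n_rs$. The vectors
\[
g_{a,l}[t]=q^{-1/2}\mathbf 1_{I_a}(t)\chi(lt/q),\qquad0\le a<n_r,\quad0\le l<s,
\]
are orthonormal. Assign $g_{a,l}$ to the column block $b=a+l\bmod n_r$. Each pair $(a,b)$ receives at most $r$ vectors, and each column block receives $s\le q$ vectors.

Let $U_{ab}$ list the vectors assigned to $(a,b)$, restricted to $I_a$ and padded with zero columns, and let $M_{ab}=I$. Each column block contains $q$ indices divisible by $\kappa$. Let $V_b$ be a partial permutation matrix that sends the $s$ vectors of block $b$ to distinct such indices. Then $U$, $M$ and $V$ are contractions, and the nonzero columns of $G$ are the vectors $g_{a,l}$.

The nontrivial coordinates of $T_G$ are $X\mapsto v^*Xv$, where $v$ runs over the $n$ cyclic translates of each of the $\varrho$ vectors $g_{a,l}$. The corresponding entries of $\Gamma=T_GT_G^*$ are $|v^*v'|^2$. Thus $\tr\Gamma=n\varrho$. Also $\|\Gamma\|\le n$, since $\|G\|\le1$.

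Fix a translate $v$ of $g_{a,l}$ and an index $a'$, and let $v'$ run over the $n$ translates of $g_{a',l}$. Since $q$ divides $n$, the number $q|v^*v'|$ is the size of the intersection of the two supports. The numbers $|v^*v'|$ therefore sum to $q$, and at most $2q$ of them are nonzero. By H\"older's inequality, their fourth powers sum to at least $q/8$. Summing over $a'$ and $v$ gives $\tr\Gamma^2\ge n^2\varrho/8$.

If exactly $d$ eigenvalues of $\Gamma$ exceed $n/16$, then $\tr\Gamma^2\le n^2d+n^2\varrho/16$. Hence $d\ge\varrho/16$, and the corresponding right singular vectors of $T_G$ span the required space.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:gen_low}
Let either $\cH=\cH^0$ and $0<B_{out}\le B_*$, or $\cH=\cH^1$ and $B_{out}=B_*$. There is a finite set $\cX\subset\{\|\Lambda\|_F\le B_{in}\}$ such that the following statements hold for every $N\ge1$.

\textup{(i)} There is a law $\mu$ with
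\[
\Delta_N(\cH(\cX),\mu)\ge10^{-3}B_{out}\min\Big\{1,\sqrt{d_*/N}\Big\}.
\]

\textup{(ii)} Suppose that $B_{tgt}\ge B_{out}/6$. For every learning rule, whose output $\hat h$ may be an arbitrary function, there is a law $\mu$ with
\[
\E\cL(\hat h)-\inf_{h\in\cH(\cX)}\cL(h)\ge10^{-3}B_{out}\min\Big\{1,\sqrt{d_*/N}\Big\}.
\]
\end{theorem}
\begin{proof}
Take $G$ from Lemma \ref{lem:chirp} or Lemma \ref{lem:window}. Choose $K$ with $k_j^2=B_Kg_j$ and all other columns zero, and let $D=B_DI$. In the compressed case, this amounts to scaling the three factors by $B_U$, $B_M$ and $B_V$. For $\Lambda=(0,X)$ with $X$ Hermitian, \eqref{eqn:phi} gives $\phi_2=4\pi^2c_2B_K^2n^{-2}T_GX$ and $\phi_1=-B_D^2\phi_2$. Since $c_2\ge\bar c/\sqrt2$,
\begin{equation}\label{eqn:low1}
\frac4\alpha\|\phi_{K,D}(0,X)\|_F\ge\frac{B_*}{B_{in}}\cdot\frac{\|T_GX\|_F}{\sqrt{2n}} .
\end{equation}

Let $\beta=B_{out}/6$. We claim that $G$ can be chosen so that the right-hand side is at least $\beta\|X\|_F/B_{in}$ on a space of dimension $d\ge d_*/96$. For $\cH^1$ we have $d_*=\varrho$, and Lemma \ref{lem:window} applies because $\sqrt{32}<6$. For $\cH^0$, let $t=d_*/n\in[1,n]$. If $t<6$, we use Lemma \ref{lem:window} with $n_r=1$ and $r=n$. If $t\ge6$, Bertrand's postulate gives an odd prime $p\in[t/4,t/2]$, and we use Lemma \ref{lem:chirp}. In this case $d\ge d_*/12$ and $B_*/\sqrt{8p}\ge B_*/(2\sqrt t)\ge B_{out}/2$. This proves the claim.

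Let $X_1,\dots,X_d$ be an orthogonal basis of this space with $\|X_j\|_F=B_{in}$. Put $x_j=(0,X_j)$ and $\cX=\{0,x_1,\dots,x_d\}$. Since $d\le n^2$, there are orthonormal outputs $E_1,\dots,E_d$. For $a\in[-1,1]^d$ and $z\in\R^d$, \eqref{eqn:low1} and the claim give
\[
\Big\|\sum_jz_j\beta a_jE_j\Big\|_F\le\beta\|z\|\le\frac4\alpha\Big\|\sum_jz_j\phi_{K,D}(x_j)\Big\|_F .
\]
Hence $\phi_{K,D}(x_j)\mapsto\beta a_jE_j$ extends to a linear map $W$ with $\|W\|\le4/\alpha$. We obtain a network $h_a\in\cH(\cX)$ with $h_a(x_j)=\beta a_jE_j$ for all $j$.

Part (i) follows from Lemma \ref{lem:gap}, applied to the pairs $(x_j,0)$ and the networks $h_a$ with $a\in\{0,1\}^d$. Part (ii) follows from Lemma \ref{lem:assouad}. The constants are as stated because $6\cdot16\sqrt{96}<10^3$.
\end{proof}

\begin{remark}
An empirical risk minimizer over $\cH(\cX)$ has expected excess risk at most $\Delta_N(\cH(\cX),\mu)$. It is therefore minimax optimal under the assumptions of Theorem \ref{thm:gen_low}(ii). For $B_{out}=B_*$, no network is excluded by the output constraint, and the sample size needed for a gap $\varepsilon B_*$, with $\varepsilon$ small, is $\asymp\varrho\varepsilon^{-2}$. Compression thus reduces the sample size by the factor $n/(n_r^2r)$ whenever $n_r^2r<n$. This gain is not visible in \eqref{eqn:old}.
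\end{remark}

\subsection{Generalization error on scattering data}

The inputs in Theorem \ref{thm:gen_low} are not required to be far-field patterns. For scattering data, the effective dimension is controlled by the frequency. With $\ln_+=\max\{\ln,0\}$, let
\[
L(\tau)=\big\lceil3\omega_2+\ln_+(40\bar cB_\Lambda n/\tau)\big\rceil .
\]

\begin{theorem}[Generalization on admissible data]\label{thm:scat}
Suppose that $\cX$ consists of samples of $B_\Lambda$-admissible pairs. Then $d_\mu(\tau)\le37L(\tau)^2$ for all $\tau>0$. Consequently, every class $\cG$ as in Proposition \ref{prop:eff}, and in particular $\cH^0(\cX)$ and $\cH^1(\cX)$, satisfies
\[
\Delta_N(\cG,\mu)\le22\,B_{out}\,L(B_{out}/B_{HS})\,N^{-1/2}.
\]
\end{theorem}
\begin{proof}
By Proposition \ref{prop:dim} with $L=L(\tau)$, all inputs lie within distance $\tau$ of a fixed subspace of dimension at most $4(2L+1)^2$. Ky Fan's principle gives $\sum_{k>4(2L+1)^2}\lambda_k\le\tau^2$. Hence $d_\mu(\tau)\le4(2L+1)^2+1\le37L^2$, and \eqref{eqn:slow} gives the second claim.
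\end{proof}

We next show that the linear dependence on $\omega_2$ is sharp when the targets are the coefficients that generated the data. Let $\cX_F$ be the set of samples of $Ff$ with $\|f\|_{L^2}\le1$. These data are $\sqrt{2\pi}$-admissible, and $\|\Pi f\|_F\le n/2$. We take $B_{out}=n$ and consider
\[
\cH_F=\big\{h=W\phi_{K,D}:\ |K|_\infty\le1,\ \|D\|\le1,\ \|W\|\le4/\alpha,\ \|h(\Lambda)\|_F\le n\mbox{ on }\cX_F\big\}.
\]
The entrywise constraint is satisfied by both $K_0$ and $K_1$.

\begin{theorem}[Sharp dependence on the frequency]\label{thm:born}
Let $\omega_2\ge5$, $n\ge44\omega_2$ and $e^{-\omega_2}\le\alpha\le\omega_2$. Then, for all $N\ge1$,
\[
\frac1n\sup_\mu\Delta_N(\cH_F,\mu)\asymp\min\Big\{1,\frac{\omega_2}{\sqrt N}\Big\},
\]
where $\mu$ ranges over the laws of $(Ff,\Pi f)$ with $f$ random and $\|f\|_{L^2}\le1$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:norms}, we may take $B_{HS}=C\bar c/\alpha$. Since $\bar c^2\le\omega_2^3$,
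\begin{equation}\label{eqn:L}
L(B_{out}/B_{HS})\le\big\lceil3\omega_2+\ln_+(C\omega_2^3/\alpha)\big\rceil .
\end{equation}
The right-hand side is at most $C\omega_2$. Theorem \ref{thm:scat} and \eqref{eqn:slow} now give the upper bound.

For the lower bound, place $d=\lfloor\omega_2/(\sqrt2\pi)\rfloor^2\ge\omega_2^2/80$ disjoint open squares of side $\sqrt2\pi/\omega_2$ in $[-\frac12,\frac12]^2$. Let $\eta_j$ be the normalized first Dirichlet eigenfunction of the $j$th square, extended by zero, and let $f_j=(0,\eta_j)$. Every $f=(0,\eta)$ in $Z=\operatorname{span}\{f_j\}$ satisfies $\|\nabla\eta\|_{L^2}=\omega_2\|\eta\|_{L^2}$. At least three quarters of $\int|\hat\eta|^2=4\pi^2\|\eta\|_{L^2}^2$ therefore comes from the disc of radius $2\omega_2$. The map $(t,t')\mapsto\omega_2(\hat x(t')-\hat x(t))$ covers this disc, and its Jacobian is at most $\omega_2^2$ in modulus. Thus
\[
\|Ff\|_{L^2}^2\ge c_2^2\omega_2^{-2}\cdot3\pi^2\|f\|_{L^2}^2=\frac{3\pi}8\omega_2\|f\|_{L^2}^2 ,
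\]
and so $\|F^*Ff\|_{L^2}\ge\omega_2\|f\|_{L^2}$ on $Z$.

Since $n\ge44\omega_2$, we have $\tilde\varepsilon_n\le2^{-n}$ and $250\sqrt{2\pi}\,\bar c^2\tilde\varepsilon_n\le\omega_2/2$. By Lemma \ref{lem:hyper}, the map $Tf=\cI\phi_{K_1,D_0}(Ff)$ satisfies $\|Tf\|_{L^2}\ge\frac12\omega_2\|f\|_{L^2}$ on $Z$. Its restriction to $Z$ has a left inverse $T^+:L^2(\cB)^2\to Z$ of norm at most $2/\omega_2$.

The networks built from $T^+$ must respect the output constraint on all of $\cX_F$, so we next bound $T^+T$ on $L^2(\cB)^2$ for a suitable choice of $T^+$. Let $F_Z$ be the restriction of $F$ to $Z$, let $P_Z$ be the orthogonal projection onto $Z$, and put $A=(F_Z^*F_Z)^{-1}P_Z$. Then $\|A\|\le1/\omega_2$, and $AF^*F$ is the identity on $Z$. Lemma \ref{lem:sub} provides a subspace $Z'\subset Z$, with $d':=\dim Z'\ge\lfloor d/2\rfloor$, whose orthogonal projection $P'$ satisfies $\|P'AF^*F\|\le C_0$ for an absolute constant $C_0\ge1$; moreover $d'\ge1$. By Lemma \ref{lem:hyper},
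\[
\|P'A(T-F^*F)\|\le250\sqrt{2\pi}\,\bar c^2\tilde\varepsilon_n/\omega_2\le\tfrac12 .
\]
The restriction $H$ of $P'AT$ to $Z'$ is thus within $\frac12$ of the identity, and $\|H^{-1}\|\le2$. The map $T'=H^{-1}P'A$ satisfies
\[
T'T=I\ \mbox{ on }Z',\qquad\|T'\|\le2/\omega_2,\qquad\|T'T\|\le3C_0 .
\]

Let $e_1,\dots,e_{d'}$ be an orthonormal basis of $Z'$, and let $\theta=1/(3C_0)$. For $\mathcal J\subset\{1,\dots,d'\}$, let $P_{\mathcal J}$ be the orthogonal projection onto $\operatorname{span}\{e_j:j\notin\mathcal J\}$, and define
\[
h_{\mathcal J}=W_{\mathcal J}\phi_{K_1,D_0},\qquad W_{\mathcal J}=\theta\,\Pi P_{\mathcal J}T'\cI .
\]
Then $\|W_{\mathcal J}\|\le2\sqrt\pi/\omega_2\le4/\alpha$, and $\|h_{\mathcal J}(Ff)\|_F\le n/2$ whenever $\|f\|_{L^2}\le1$. Hence $h_{\mathcal J}\in\cH_F$. Its loss at the pair $(Fe_j,\Pi e_j)$ is
\[
(1-\theta)\|\Pi e_j\|_F+\theta\|\Pi e_j\|_F\mathbf 1_{j\in\mathcal J}.
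\]
The Poincar\'e inequality on each cell gives $\frac2n\|\Pi e_j\|_F\ge1-2\omega_2/(\pi n)\ge\frac12$. Lemma \ref{lem:gap} with $\beta=\theta n/4$ and $d'\ge d/3\ge\omega_2^2/240$ now gives the lower bound.
\end{proof}

Finally, we combine the approximation and generalization estimates.

\begin{cor}\label{cor:total}
Let $\omega_2\ge1$, $0<\alpha\le1$ and $n\ge C(\omega_2+\ln(N/\alpha))$ with $C$ sufficiently large. Let the inputs be the samples of $Ff$, where $f$ is random and $\|f\|_{L^2}\le1$, and let $\hat h$ minimize $\hat\cL$ over $\cH_F$.

\textup{(i)} If the targets are $\Pi f$, then
\[
\tfrac2n\,\E\cL(\hat h)\le\E\|F_\alpha^\dag Ff-f\|_{L^2}+C\big(\omega_2+\ln(1/\alpha)\big)N^{-1/2}.
\]

\textup{(ii)} If the targets are $\Pi F_\alpha^\dag Ff$, then
\[
\tfrac2n\,\E\cL(\hat h)\le C\big(\omega_2+\ln(N/\alpha)\big)^2N^{-1}.
\]
\end{cor}
\begin{proof}
By the assumption on $n$, the error bound in Theorem \ref{thm:full} is at most $1/N$ on $\cX_F$. Since $\|F_\alpha^\dag F\|\le1$, it follows that $h_\alpha\in\cH_F$. Hence $\E\hat\cL(\hat h)\le\cL(h_\alpha)$.

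In case (i), we obtain $\E\cL(\hat h)\le\cL(h_\alpha)+\Delta_N(\cH_F,\mu)$. The claim follows from Theorem \ref{thm:scat} and \eqref{eqn:L}. In case (ii), we have $\frac2n\cL(h_\alpha)\le1/N$. We apply \eqref{eqn:fast} with $B=3n/2$ and $B_{HS}=C\bar c/\alpha$. By Theorem \ref{thm:scat}, the effective dimension in that bound is at most $C(\omega_2+\ln(N/\alpha))^2$.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

We have determined the generalization gap of the hypothesis spaces of \cite{Zhou} up to absolute constants, and identified the gain due to butterfly compression. On scattering data, the frequency takes the place of the resolution. We have also found the optimal rate at which $F^*$ can be approximated from equispaced far-field samples, and shown that the BFNN attains it.

Several questions remain open. For $\cH^1$ we proved sharpness only at $B_{out}=B_*$, and we do not claim that the exponent $n/2$ in Theorem \ref{thm:full} is optimal. The upper bounds on the gap hold for every subclass, including those with convolutional filters, whereas the lower bounds use the full freedom of $W$ allowed by the hypothesis spaces. Finally, although Theorems \ref{thm:app}, \ref{thm:full} and \ref{thm:scat} apply to exact far-field data, all networks considered here are linear in the data. The nonlinear layers used in the experiments of \cite{Zhou} are not covered.

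\appendix
\section{Auxiliary estimates}\label{app}

We first construct the mollifier used in Theorem \ref{thm:app_low} and the subspace used in Theorem \ref{thm:born}.

\begin{lemma}\label{lem:moll}
For every integer $d\ge\omega_2$, there is a real $w\in C_c^\infty(\R^2)$, supported in $\{\|y\|\le1/2\}$, such that $|\hat w(z)-1|\le(\omega_2/d)^{2d}$ for $\|z\|\le2\omega_2$. Every partial derivative of $w$ of order $k\le d$ has $L^1$ norm at most $8^d(Cd)^k$.
\end{lemma}
\begin{proof}
Let $b\ge0$ be smooth, even and supported in $\{\|y\|\le1/(4d)\}$, with $\int b=1$ and $\|\nabla b\|_{L^1}\le Cd$. With $\delta_0$ the Dirac measure, put
\[
w=\sum_{j=d}^{2d}\binom{2d}j\,b^{*j}*(\delta_0-b)^{*(2d-j)} .
\]
This function is supported in $\{\|y\|\le1/2\}$. It is the convolution of $b^{*d}$ with a measure of total variation at most $8^d$. Placing each derivative on a different factor of $b^{*d}$ gives the derivative bound. For $\|z\|\le2\omega_2$ we have $0\le1-\hat b(z)\le\omega_2^2/(8d^2)\le1$. The binomial theorem then gives
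\[
0\le1-\hat w=\sum_{j<d}\binom{2d}j\hat b^j(1-\hat b)^{2d-j}\le4^d\Big(\frac{\omega_2^2}{8d^2}\Big)^d\le\Big(\frac{\omega_2}d\Big)^{2d}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sub}
Let $Z$, $d$ and $A=(F_Z^*F_Z)^{-1}P_Z$ be as in the proof of Theorem \ref{thm:born}. There is a subspace $Z'\subset Z$ with $\dim Z'\ge d/2$ whose orthogonal projection $P'$ satisfies $\|P'AF^*F\|\le C_0$, with $C_0$ an absolute constant.
\end{lemma}
\begin{proof}
The kernels in \eqref{eqn:F} are bounded by $c_i$, so $\|F\|_{HS}^2\le8\pi^3\bar c^2\le C\omega_2^3$. Since $\|F_Zf\|_{L^2}^2\ge\omega_2\|f\|_{L^2}^2$ on $Z$, the operator $AF^*=(F_Z^*F_Z)^{-1}F_Z^*$ has norm at most $\omega_2^{-1/2}$. Hence $\|AF^*F\|_{HS}^2\le C\omega_2^2\le80Cd$. Fewer than $d/2$ singular values of the map $AF^*F:L^2(\cB)^2\to Z$ can therefore exceed $C_0=\max\{1,\sqrt{160C}\}$. Let $Z'$ be the orthogonal complement in $Z$ of the corresponding left singular vectors.
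\end{proof}

The next lemma is the contraction principle with an additive term \cite{MZ}. We include its short proof.

\begin{lemma}\label{lem:contr}
Let $a_s$, $b_s$ and $c$ be real functions on a set, with $|a_s(w)-a_s(w')|\le|b_s(w)-b_s(w')|$ for all $s,w,w'$. Then
\[
\E_\sigma\sup_w\Big[\sum_s\sigma_sa_s(w)+c(w)\Big]\le\E_\sigma\sup_w\Big[\sum_s\sigma_sb_s(w)+c(w)\Big].
\]
\end{lemma}
\begin{proof}
By conditioning on the other signs and replacing one term at a time, it suffices to treat a single term. The left-hand side is then
\[
\tfrac12\sup_{w,w'}\big[a(w)-a(w')+c(w)+c(w')\big]\le\tfrac12\sup_{w,w'}\big[|b(w)-b(w')|+c(w)+c(w')\big].
\]
By symmetry in $w$ and $w'$, the absolute value may be dropped, which gives the right-hand side.
\end{proof}

The last two lemmas turn interpolation properties into lower bounds. The second is an instance of Assouad's method \cite{Tsy}.

\begin{lemma}\label{lem:gap}
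Let $\cG$ be a class of linear maps, and let $z_1,\dots,z_d$ be distinct input--target pairs, different from $(0,0)$. Suppose that there are numbers $b_j$ and $\beta_j\ge\beta>0$ such that, for every $\mathcal J\subset\{1,\dots,d\}$, some $h_{\mathcal J}\in\cG$ has loss $b_j+\beta_j\mathbf 1_{j\in\mathcal J}$ at $z_j$ for all $j$. Let $\mu$ give mass $1/(2d)$ to each $z_j$ and mass $1/2$ to $(0,0)$. Then
\[
\Delta_N(\cG,\mu)\ge\frac\beta{16}\min\Big\{1,\sqrt{d/N}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $N_j$ count the occurrences of $z_j$ in the sample, and let $\xi_j=N/(2d)-N_j$, so that $\E\xi_j=0$. The choice $\mathcal J=\{j:\xi_j>0\}$ gives
\[
\Delta_N(\cG,\mu)\ge\frac1N\sum_j\E\big(b_j\xi_j+\beta_j\max\{\xi_j,0\}\big)\ge\frac{\beta d}{2N}\E|\xi_1| .
\]
The centered binomial variable $\xi_1$ has variance $v\ge N/(4d)$ and fourth moment at most $v+3v^2$. By H\"older's inequality, $\E|\xi_1|\ge v^{3/2}(v+3v^2)^{-1/2}\ge\frac12\min\{v,\sqrt v\}$. This gives the claim.
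\end{proof}

\begin{lemma}\label{lem:assouad}
Let $x_1,\dots,x_d$ be distinct inputs and $E_1,\dots,E_d$ outputs of unit norm. Suppose that, for every $a\in\{\pm1\}^d$, some $h_a\in\cG$ satisfies $h_a(x_j)=\beta a_jE_j$ for all $j$. Then for every learning rule there is a law, with inputs in $\{x_j\}$ and targets of norm $\beta$, such that
\[
\E\cL(\hat h)-\inf_{h\in\cG}\cL(h)\ge\frac\beta6\min\Big\{1,\sqrt{d/N}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\tau=\frac13\min\{1,\sqrt{d/N}\}$. Under $\mu_a$, the input is a uniformly chosen $x_j$, and the target is $\pm\beta a_jE_j$ with probability $(1\pm\tau)/2$. By the triangle inequality, a prediction $v$ at $x_j$ has conditional risk at least $(1-\tau)\beta+\tau\|v-\beta a_jE_j\|_F$. The network $h_a$ has risk $(1-\tau)\beta$. The excess risk of $\hat h$ is thus at least $\frac\tau d\sum_j\|\hat h(x_j)-\beta a_jE_j\|_F$.

Let $a$ and $a'$ differ only in coordinate $j$. The Kullback--Leibler divergence between $\mu_a^{\otimes N}$ and $\mu_{a'}^{\otimes N}$ is $\frac Nd\tau\ln\frac{1+\tau}{1-\tau}\le4N\tau^2/d\le\frac49$. By Pinsker's inequality, their total variation distance is below $\frac12$. Consequently,
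\[
\E_a\|\hat h(x_j)-\beta a_jE_j\|_F+\E_{a'}\|\hat h(x_j)-\beta a_j'E_j\|_F\ge\beta .
\]
Averaging over $a$ shows that the expected excess risk is at least $\tau\beta/2$ for some $\mu_a$.
\end{proof}

\end{document}
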